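# On the Cascade Priorities That Make Misinformation Containment Approximable

Claude

*Autonomous unpublished manuscript*

## Abstract

A campaign against misinformation competes with other cascades, and a user reached by several of them at once follows a personal priority order. Earlier worst-case guarantees for seeding the campaign cover priorities that make the objective submodular. We determine when a constant approximation is possible in two settings, both with any number of cascades.

First, suppose that each user independently favors the positive cascades with probability $q$ and the misinformation otherwise. Submodularity fails for every $0<q<1$. Nevertheless, a constant ratio is achievable on every network when $q\ge 1/2$. When $0<q<1/2$, approximation within $n^{1-\epsilon}$ is NP-hard. The algorithms rest on a parity representation at $q=1/2$ and a percolation inequality above it.

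Second, suppose that priorities are known and come from an arbitrary fixed set of orders. Then the best ratio is exactly $1-1/e$, or exactly $(e-1)/(2e-1)$, or approximation within $n^{1-\epsilon}$ is NP-hard. A polynomial-time test decides which case holds.

## 1 Introduction

False stories in online social networks are often answered by counter campaigns. The misinformation containment (MC) problem asks where to seed such a campaign so that as many users as possible avoid the misinformation. Tong, Wu and Du [1] formulated it for any number of cascades. They observed that its behavior depends on the *cascade priority*, the order by which a user chooses among cascades that arrive together.

They proved submodularity in three cases: all users have the same order, all users favor the misinformation, or all users favor the positive cascades. For other priorities they bound the objective by the last two cases, which gives a data-dependent guarantee. This leaves open what can be guaranteed when users disagree.

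**Example 1.** Suppose that each user favors the truth with probability $q\in(0,1)$. A user who hears from three friends at once adopts the truth with probability $0,q,q,1$ when $0,1,2,3$ of them carry it. The third friend helps more than the second, so submodularity fails. Next, suppose that the truth must win $\ell$ ties in succession to reach a large community. It succeeds with probability $q^\ell$, while the two bounds of [1] give $0$ and $1$.

Even small local violations of submodularity can make influence maximization inapproximable [11, 12]. We show that for the violation in Example 1, the outcome depends on which side has the majority. Our contributions are as follows.

- We prove that the MC problem has a constant approximation on every network if each user independently favors the truth with the same probability $q\ge1/2$. This includes ties broken by a fair coin.
- We prove that the threshold is exact. For every $0<q<1/2$, approximation within $n^{1-\epsilon}$ is NP-hard, already with two cascades.
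- For known priorities, we classify every set of allowed orders and determine the optimal ratio in both approximable classes. In particular, we obtain a necessary and sufficient condition for submodularity.

## 2 Related work

**Influence maximization (IM).** Kempe, Kleinberg and Tardos [2] introduced the live-edge analysis of IM and applied the greedy $(1-1/e)$-approximation [3]. Li *et al.* [11] and Schoenebeck and Tao [12] prove polynomial inapproximability for nearly submodular local rules. They build probabilistic AND gadgets, as we do in Sec. 4.1. Chen and Zhang [10] characterize submodularity in the comparative independent cascade model, a different model of competition.

**Misinformation containment.** Budak *et al.* [4] study two cascades, and [1, 5] treat several. Shi *et al.* [6] prove submodularity with deadlines when ties follow positive dominance, negative dominance or one global order. Breaking ties with a fixed probability is a standard rule [7], and we claim no novelty for the rule or for its lack of submodularity.

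The hardness theorem of [1] concerns minimizing the number of misinformed users, whereas we study the maximization problem addressed by its algorithm. That algorithm uses the sandwich strategy of Lu *et al.* [8]. Tong, Wang and Dong [9] allow general activation functions and maximize the spread of the new cascade. They prove $n^{1/\mathrm{poly}\log\log n}$ hardness under the Exponential Time Hypothesis and again obtain a data-dependent ratio. We know of no earlier constant guarantee for Example 1, and no classification of priority sets.

**Particle systems.** We borrow three ideas from probability. Writing a fair tie as the parity of a random odd set is the cancellative representation of the threshold voter model [13, 14]. The exploration in Lemma 9 adapts the sharpness argument of Duminil-Copin and Tassion [15]. The gadget in Lemma 1 is a biased voter model [17].

## 3 Model and problem formulation

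### 3.1 Model

We use the model of [1]. The network is a directed graph on $n$ nodes $V$, with a probability on each edge. The cascades are $\mathbb C=\mathbb M\cup\mathbb P\cup\{P_*\}$. Here $\mathbb M\neq\emptyset$ contains the misinformation cascades, $\mathbb P$ contains the existing positive cascades, and $P_*$ is the new positive cascade. The seed sets of the existing cascades are given, and $\tau(\mathbb M)$ and $\tau(\mathbb P)$ denote their unions over each group.

Each edge is independently *live* with its probability, giving a graph $g$ with distance function $\mathrm{dis}$. Seeds are activated at time 0. An activated node offers its cascade along its live out-edges one step later. A node $v$ permanently adopts the earliest offer and resolves ties, including ties at time 0, by a linear order $F_v$ on $\mathbb C$.

Thus a node is activated at its distance in $g$ from the set of all seeds. A node that is never activated has state $\emptyset$, which we put at the bottom of every order. A node is *safe* if its final state is not in $\mathbb M$.

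### 3.2 Problem formulation

Let $f(S)$ be the expected number of safe nodes when $S$ is the seed set of $P_*$.

**Problem 1 (Max-$\overline{\mathbb M}$ [1]).** Given a budget $k\ge1$ and a nonempty candidate set $V^*\subseteq V$, maximize $f(S)$ over $S\subseteq V^*$ with $|S|\le k$.

An order is *P-dominant* if it puts every positive cascade above every misinformation cascade. It is *M-dominant* in the opposite case.

**Definition 1 ($q$-random priority).** Each user is independently P-dominant with probability $q$ and M-dominant otherwise. The orders within each group are arbitrary. Like the live edges, these outcomes are unknown when $S$ is chosen, and $f$ averages over them.

With two cascades, every independent and identically distributed priority has this form.

For known priorities, fix $\mathbb C$ and a nonempty set $\mathcal D$ of orders. We consider the instances with $F_v\in\mathcal D$ for all $v$. Write $A\prec B$ if every order in $\mathcal D$ puts $B$ above $A$.

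**Definition 2 (core).** The *dispute graph* joins two cascades if two orders in $\mathcal D$ rank them differently. The *core* $K$ is the component containing $P_*$.

We will use the following consequence of transitivity.

$(*)$ If a cascade lies outside a connected set of the dispute graph and is adjacent to none of its members, then it is $\prec$-above all of them or $\prec$-below all of them.

Hence each state outside $K$ is either *low* (below all of $K$) or *high* (above all of $K$).

**Definition 3 (rescuing pair).** Let $\Gamma$ be the smallest set of pairs that contains $(\emptyset,P_*)$ and every $(C,C)$ with $C\in\mathbb M\cup\mathbb P$, and is closed under the entrywise maximum in each order of $\mathcal D$. A pair $(X,Y)\in\Gamma$ is *rescuing* if $X\in\mathbb M\cap K$ and $Y\notin\mathbb M$.

A pair in $\Gamma$ records a state without and with the new campaign. Both $K$ and $\Gamma$ are computable in time polynomial in $|\mathbb C|$ and $|\mathcal D|$.

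### 3.3 Main theorems

Throughout, $\epsilon>0$ is an arbitrary constant. Our algorithms are randomized, run in polynomial time and succeed with high probability.

**Theorem 1.** *Fix $q$. Under $q$-random priority, the following hold for Max-$\overline{\mathbb M}$.*

*(a) If $q>1/2$, the ratio $(2q-1)(1-1/e)-\epsilon$ is achievable.*

*(b) If $q=1/2$, the ratio $\frac12(1-1/e)-\epsilon$ is achievable.*

*(c) If $0<q<1/2$, approximation within $n^{1-\epsilon}$ is NP-hard, even with two cascades and all edge probabilities equal to 1. If $V^*=V$ is required, approximation within $n^{1/2-\epsilon}$ is NP-hard.*

The case $q=0$ is submodular [1]. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant ratio exists exactly when $q=0$ or $q\ge1/2$.

**Theorem 2.** *For every $\mathbb C$ and $\mathcal D$, one of the following holds.*

*(a) $K\cap\mathbb M=\emptyset$. Then $f$ is monotone and submodular, and the optimal ratio is $1-1/e$.*

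*(b) $K\cap\mathbb M\ne\emptyset$ and there is no rescuing pair. Then the optimal ratio is $(e-1)/(2e-1)$.*

*(c) There is a rescuing pair. Then approximation within $n^{1-\epsilon}$ is NP-hard.*

*Here "optimal ratio $\rho$" means that $\rho-\epsilon$ is achievable and $\rho+\epsilon$ is NP-hard. In (b) and (c), some instances have a non-submodular $f$.*

**Example 2.** All three priorities of [1] fall under (a). The two orders $M<P_*$ and $P_*<M$ give (c). The two orders $P<P_*<M$ and $P_*<M<P$, with $P\in\mathbb P$, give (b): here $K=\mathbb C$ and
$$\Gamma=\{(\emptyset,P_*),(P,P),(M,M),(P,P_*),(P,M)\}.$$

## 4 Hardness results

All edges in this section have probability 1. A *follower* of $v$ is a new node whose only in-neighbor is $v$.

### 4.1 Random priorities

We use $P_*$ and one misinformation cascade. A *ring* of width $w\ge3$ and length $\ell$ has nodes $r_{i,j}$ for $0\le i\le\ell$ and $j\in\mathbb Z_w$. For $i\ge1$, the in-neighbors of $r_{i,j}$ are $r_{i-1,j}$ and $r_{i-1,j+1}$. All nodes $r_{0,j}$ have the same in-neighbors, called *feeders*, which are activated simultaneously. The output is $r_{\ell,0}$.

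**Lemma 1.** *Let $0<q<1/2$. There is an integer $c=c(q)$ such that a ring of length $\ell=cw$ has the following property. If all feeders are positive, so is the output. Otherwise the output is positive with probability at most $2(2q)^w$.*

*Proof.* The first claim is immediate. For the second, put $\lambda=(1-q)/q>1$ and $\gamma=4q(1-q)<1$. Let $N_i$ count the positive nodes in row $i$. A node of row 0 is positive only if it is P-dominant, so
$$\mathrm E\,\lambda^{N_0}\le(1-q+q\lambda)^w=(2(1-q))^w.$$

Suppose that row $i$ has $2b$ cyclically adjacent pairs with different states. It then has $N_i-b$ adjacent pairs that are both positive. Therefore $N_{i+1}=N_i-b+\mathrm{Bin}(2b,q)$, and
$$\mathrm E[\lambda^{N_{i+1}}\mid\text{row }i]=\lambda^{N_i-b}(2(1-q))^{2b}=\lambda^{N_i}\gamma^b .$$
Markov's inequality gives $\Pr[N_\ell=w]\le(2(1-q)/\lambda)^w=(2q)^w$.

The values $0$ and $w$ are absorbing, and $b\ge1$ at every other value. So $\mathrm E[\lambda^{N_i}\mathbf 1(0<N_i<w)]$ shrinks by a factor of at least $\gamma$ in each row. It follows that $\Pr[0<N_\ell<w]\le\gamma^\ell2^w$. Choose $c$ with $\gamma^c\le q$. ∎

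**Proof of Theorem 1(c).** Take a Set Cover instance with $m$ elements, $r$ sets and budget $k\le r$. Let $L=(m+r)^a$ for a large constant $a$. Choose $w=O_q(\log L)$ such that $m(1-q)^w\le1/L$ and $2(2q)^w\le1/L$.

**The graph.** There is one candidate node for each set. For each element $u$, create paths $x_{u,0}\to\dots\to x_{u,w+1}$ and $y_{u,1}\to\dots\to y_{u,w}$. Add the edges $y_{u,i}\to x_{u,i+1}$, and an edge to $y_{u,1}$ from each set containing $u$. Each $x_{u,0}$ is a misinformation seed. The nodes $x_{u,w+1}$ feed the ring of Lemma 1, whose output has $L$ followers. The number of non-followers is $n_0=O_q(r+mw+w^2)$.

**Analysis.** Node $x_{u,i}$ is activated at time $i$ for every $S$. If $S$ does not cover $u$, then $x_{u,w+1}$ is misinformed. If $S$ covers $u$, the first P-dominant node among $x_{u,2},\dots,x_{u,w+1}$ becomes positive, as do all later ones. Such a node exists except with probability $(1-q)^w$.

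Thus a cover has $f(S)\ge L-1$, and a non-cover has $f(S)\le n_0+1$. For large $a$, the ratio of these values exceeds $n^{1-\epsilon}$. An approximation within that factor must return a cover whenever one of size at most $k$ exists.

**Unrestricted seeds.** Make $L$ copies of everything except the set nodes, and let $V^*=V$. Then $n=O(L^2)$, and a cover has value at least $L(L-1)$. A seed inside one copy affects no other copy. So if the set nodes in $S$ do not form a cover, then
$$f(S)\le k(n_0+L)+L(n_0+1).$$
For large $a$ the gap exceeds $n^{1/2-\epsilon}$. ∎

**Remark 1.** For any $0<q<1$, replace the ring by the single node $r_{0,0}$. Covers then have value $(1-o(1))L$ and non-covers at most $(q+o(1))L$. Hence the ratio $q+\epsilon$ is NP-hard.

Now take the sets to be the $m$ singletons. Every nonnegative monotone submodular $h$ has $h(V^*\setminus\{s\})\ge(1-1/m)h(V^*)$ for some $s$. Therefore such an $h$ with $\alpha f\le h\le f$ can exist on all instances only if $\alpha\le q$.

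### 4.2 Fixed priorities

Consider a layered network with all seeds and candidates in layer 0. The state of each later node is the maximum, in its order, of its in-neighbors' states. A node with one in-neighbor copies its state. So any circuit of such maxima can be laid out in layers with polynomial overhead.

If a cascade $C$ is adjacent to $P_*$ in the dispute graph, then $\mathcal D$ supplies both AND and OR on $\{C,P_*\}$. It remains to convert the result into safety or misinformation.

A *step* is a map $X\mapsto\max_F(X,C)$ with $F\in\mathcal D$ and $C\in\mathbb M\cup\mathbb P$. Steps act on pairs entrywise and preserve $\Gamma$.

**Lemma 2.** *Let $M\in\mathbb M\cap K$. Suppose that $M\prec P_*$, or that $M$ is a misinformation cascade nearest to $P_*$ in the dispute graph. Then a sequence of steps takes $(\emptyset,P_*)$ first to a pair $(C_1,P_*)$ with $C_1$ adjacent to $P_*$, and finally to a pair in $K\times K$ with exactly one entry in $\mathbb M$. If $M\prec P_*$, the final pair is $(M,P_*)$.*

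*Proof.* Let $P_*=C_0,C_1,\dots,C_j=M$ be a shortest path. Start with the constant $C_1$ and an order with $C_1<P_*$. If $j=1$, we are done.

If $C_2\prec P_*$, then $(*)$ gives $C_i\prec P_*$ for all $i\ge2$. The constant $C_{i+1}$, with an order having $C_i<C_{i+1}$, takes $(C_i,P_*)$ to $(C_{i+1},P_*)$. We end at $(M,P_*)$.

Otherwise $P_*\prec C_2$. Then $P_*\prec M$ by $(*)$, so $M$ is a nearest misinformation cascade. Applying $(*)$ twice shows that $C_i\prec C_{i+2}$ implies $C_i\prec C_{i+3}$ and then $C_{i+1}\prec C_{i+3}$. So $C_i\prec C_{i+2}$ for all $i$.

Given a pair with entries $C_{i-1}$ and $C_i$, use the constant $C_{i+1}$ and an order with $C_{i+1}<C_i$. This replaces $C_{i-1}$ by $C_{i+1}$ and keeps $C_i$. We end with the entries $C_{j-1}\notin\mathbb M$ and $M$. ∎

**Lemma 3.** *Let $\psi$ be an AND/OR circuit, without constants, in the variables $[s\in S]$ for $s\in V^*$. In case (c) of Theorem 2, one can construct in polynomial time a network with a node that is safe exactly when $\psi(S)$ is true. In case (b), one can construct one with a node that is safe exactly when $\psi(S)$ is false.*

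*Proof.* Given a sequence from Lemma 2, apply its first step to each candidate, compute $\psi$ on $\{C_1,P_*\}$, and apply the remaining steps. In case (b), use a nearest $M$. The final pair is in $\Gamma$ and is not rescuing, so its entry in $\mathbb M$ is the second one, as required. The same construction settles case (c) if some $M\in\mathbb M\cap K$ has $M\prec P_*$.

Assume now that we are in case (c) and there is no such $M$. A rescuing pair is produced by a fixed formula of binary maxima. Its leaves are existing cascades and *switches*, which equal $\emptyset$ when off and $P_*$ when on. Its value is in $\mathbb M\cap K$ when all switches are off, and is outside $\mathbb M$ when all are on. Some constant leaf is therefore in $K$ and none is high, so the value is in $K$ for every setting.

Turn the switches on one at a time until the value first leaves $\mathbb M$. Call the last one the *pivot*. Keep the earlier switches on and the later ones off. Along the path from the pivot to the root, record the pair of values with the pivot off and on. These entries always differ, since they differ at the root.

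Consider a pair $(C,P_*)$ on this path with $C\prec P_*$. The next pair has different entries only if the sibling's value is below $P_*$ in the order used. It is then $(C',P_*)$, where $C'\prec P_*$ or $C'$ is adjacent to $P_*$. The first alternative cannot persist to the root, whose first entry is in $\mathbb M\cap K$. Hence some formula node $u$ has a pair $(C,P_*)$ with $C$ adjacent to $P_*$.

Connect the earlier switches to a node whose in-neighbors are all the candidates. Connect the later switches to a node that is never activated. For each candidate $s$, make a copy of the subformula at $u$ with its pivot connected to $s$. Compute $\psi$ on these copies, using the gates for $\{C,P_*\}$, and substitute the result for $u$.

If $S\ne\emptyset$, the root is safe exactly when $\psi(S)$ is true. If $S=\emptyset$, all copies have the value that $u$ takes with all switches off. The circuit reproduces this common value, so the root is misinformed, as required. ∎

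We use the following form of Feige's theorem.

**Lemma 4 ([18]).** *For every $\delta>0$, given $m$ elements, an integer $k$ and sets of size $m/k$, it is NP-hard to distinguish the following cases. Yes: $k$ of the sets partition the elements. No: any $k$ sets cover at most $(1-1/e+\delta)m$ elements.*

**Proof of the hardness claims in Theorem 2.** For (c), take a Set Cover instance and let $\psi$ say that $S$ is a cover. Give the node of Lemma 3 polynomially many followers, enough to make the gap exceed $n^{1-\epsilon}$.

For (a), use Lemma 4 with one candidate per set. For each element, create $L$ nodes with edges from the sets containing it. Let a misinformation seed reach all these nodes at time 2 through one relay. They are safe exactly when their element is covered. Taking $L$ large gives the threshold $1-1/e$.

For (b), we may assume that the instance has a fractional cover of total weight $k$, since otherwise linear programming identifies it as a No instance. Suppose that a No instance contains $\beta k$ disjoint sets. Add $(1-\beta)k$ sets sampled independently in proportion to the fractional cover. The expected uncovered fraction is at most $(1-\beta)e^{-(1-\beta)}$. Hence
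$$1-e\delta\le(1-\beta)e^\beta\le1-\beta^2/2,$$
so $\beta\le\sqrt{2e\delta}$.

Extend the network for (a) by Lemma 3, with $\psi$ saying that two members of $S$ intersect. Give the resulting node $\lfloor(1-1/e)mL\rfloor$ followers. For large $L$, all auxiliary nodes are negligible. Measure values in units of $mL$, up to $o(1)$.

- A Yes instance has value $2-1/e$.
- In a No instance, an intersecting family loses the followers and has value at most $1-1/e+\delta$.
- In a No instance, a disjoint family has value at most $1-1/e+\sqrt{2e\delta}$.

The ratio tends to $(e-1)/(2e-1)$ as $\delta\to0$.

Finally, apply Lemma 3 with many followers, taking $\psi=s_1\vee s_2$ in case (b) and $\psi=s_1\wedge s_2$ in case (c). Both choices give a non-submodular $f$. ∎

## 5 Algorithms

A *coverage function* is a nonnegative constant plus a nonnegative combination of indicators $\mathbf 1[S\cap R\ne\emptyset]$. It is monotone and submodular, so the greedy algorithm attains $1-1/e$ of its optimum [3].

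### 5.1 Random priorities

Fix $g$. Let $d(v)=\mathrm{dis}(\tau(\mathbb M),v)$ and $U=\{v:d(v)<\infty\}$. Nodes outside $U$ are always safe. For $v\in U$, define $\mathrm{Early}(v)=\{s:\mathrm{dis}(s,v)<d(v)\}$. If $d(v)\ge1$, also define
$$\mathrm{pa}(v)=\{u:(u,v)\in g,\ d(u)=d(v)-1\},$$
$$\mathrm{Tie}(v)=\{s:\mathrm{dis}(s,u)=d(v)-1\text{ for some }(u,v)\in g\text{ with }d(u)\ge d(v)\}.$$
If $d(v)=0$, put $\mathrm{Tie}(v)=\{v\}$ and $\mathrm{pa}(v)=\{o\}$, where $o$ is a dummy node whose value is always 0. The parent relation is acyclic and does not depend on the positive seeds.

Let $Z_A(v)$ indicate that $v$ is safe when the set of all positive seeds is $A$. Our instance has $A=S\cup\tau(\mathbb P)$.

**Lemma 5.** *If $A$ meets $\mathrm{Early}(v)$, then $Z_A(v)=1$. Otherwise,*
$$Z_A(v)=\begin{cases}\mathbf 1[A\cap\mathrm{Tie}(v)\ne\emptyset]\vee\bigvee_{u\in\mathrm{pa}(v)}Z_A(u)&\text{if $v$ is P-dominant,}\\[2pt] \bigwedge_{u\in\mathrm{pa}(v)}Z_A(u)&\text{if $v$ is M-dominant.}\end{cases}$$
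*In particular, $Z_A$ is nondecreasing in $A$.*

We associate a random set $R_t$ with each $t\in U$, and fix a weight $\omega$.

**The case $q>1/2$.** Sample the priorities. Put $R_t=\{s:Z_{\{s\}}(t)=1\}$ and $\omega=1$. These are the seeds that would save $t$ alone.

**The case $q=1/2$.** For each $v\in U$, independently choose a uniformly random subset $T_v\subseteq\mathrm{pa}(v)$ of odd size. Keep the arcs from $T_v$ to $v$. Let $D_t$ be the set of nodes of $U$ with an odd number of paths to $t$ along kept arcs, counting the trivial path at $t$. Put
$$R_t=\bigcup_{v\in D_t}\big(\mathrm{Early}(v)\cup\mathrm{Tie}(v)\big),\qquad\omega=\tfrac12 .$$
The set $D_t$ is computed by dynamic programming modulo 2.

In both cases, define the coverage function
$$h(S)=\mathrm E\Big[\,|V\setminus U|+\omega\cdot\big|\{t\in U:(S\cup\tau(\mathbb P))\cap R_t\ne\emptyset\}\big|\Big].\tag{1}$$

**Theorem 3.** *For every $S$, we have $\alpha f(S)\le h(S)\le f(S)$, where $\alpha=2q-1$ if $q>1/2$ and $\alpha=1/2$ if $q=1/2$.*

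The proofs of Lemma 5 and Theorem 3 are in the supplementary material. By Remark 1, the factor $1/2$ at $q=1/2$ cannot be improved by any monotone submodular function.

> **Algorithm 1.**
> 1. Draw $O(n^2\epsilon^{-2}k\log n)$ independent samples of $g$ and $(R_t)_{t\in U}$.
> 2. Let $\hat h$ be the empirical version of (1).
> 3. Return the result of $k$ greedy steps on $\hat h$ over $V^*$.

**Proof of Theorem 1(a) and (b).** Each sample contributes a value in $[0,n]$. By Hoeffding's inequality and a union bound, with high probability $|\hat h(S)-h(S)|\le\epsilon/4$ for all $|S|\le k$. The returned set therefore satisfies
$$f(S)\ge h(S)\ge(1-1/e)\,\alpha\,OPT-\epsilon/2 .$$
A seed is itself safe with probability at least $q$, so $OPT\ge1/2$. The claimed ratios follow. ∎

Above the threshold, the plain greedy algorithm also acquires a worst-case guarantee. It is one of the three candidates in the sandwich algorithm of [1].

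**Corollary 1.** *For $q>1/2$, the greedy algorithm run on exact values of $f$ has ratio $(2q-1)(1-1/e)$.*

*Proof.* Let $S^*$ be optimal, let $B$ be the current greedy set, and put $A=B\cup\tau(\mathbb P)$. Monotonicity gives, in every outcome,
$$\max_{s\in S^*\cup\tau(\mathbb P)}Z_{\{s\}}(t)\le Z_A(t)+\sum_{s\in S^*}\big(Z_{A\cup\{s\}}(t)-Z_A(t)\big).$$
Hence $h(S^*)\le f(B)+\sum_{s\in S^*}(f(B\cup\{s\})-f(B))$. Each greedy step closes at least a $1/k$ fraction of any remaining gap to $h(S^*)$. Now apply Theorem 3. ∎

**Remark 2.** Theorem 3 is proved separately for each $g$. It therefore holds for any distribution of live edges that is independent of the priorities. For $q>1/2$, it also holds when users have different probabilities $q_v\ge q$.

### 5.2 Fixed priorities

Fix $g$. Let $d_0(t)$ be the distance to $t$ from all existing seeds, and let $d_S(t)=\mathrm{dis}(S,t)$. Write $\pi^0(t)$ and $\pi^S(t)$ for the final states without and with the new campaign.

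**Lemma 6.** *If $d_S(t)<d_0(t)$, then $\pi^S(t)=P_*$. If $d_S(t)>d_0(t)$, then $\pi^S(t)=\pi^0(t)$. If the distances are equal and finite, then $(\pi^0(t),\pi^S(t))\in\Gamma$, and:*

- *if $\pi^0(t)$ is low, then $\pi^S(t)=P_*$;*
- *if $\pi^0(t)\in K$, then $\pi^S(t)\in K$;*
- *if $\pi^0(t)$ is high, then $\pi^S(t)=\pi^0(t)$.*

The proof is in the supplementary material.

**Proof of the algorithmic claims in Theorem 2.** Let $r(S)$ be the expected number of nodes that are misinformed without the campaign and safe with it. Suppose there is no rescuing pair. By Lemma 6, an initially misinformed node $t$ becomes safe exactly when $d_S(t)<d_0(t)$, or when $d_S(t)=d_0(t)$ and $\pi^0(t)$ is low. So $r$ is a coverage function.

In case (a), Lemma 6 also shows that no safe node becomes misinformed. Hence $f=f(\emptyset)+r$, and the greedy algorithm applies.

In case (b), we have $r\le f\le f(\emptyset)+r$. Return the better of $\emptyset$ and the greedy solution for $r$. With $\rho=1-1/e$ and $r^*=\max_{|S|\le k}r(S)$, its value is at least
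$$\max\{f(\emptyset),\rho r^*\}\ge\frac{\rho}{1+\rho}\big(f(\emptyset)+r^*\big)\ge\frac{e-1}{2e-1}\,OPT.$$

Sampling as in Algorithm 1 loses at most $\epsilon$ in the ratio. Indeed, either some candidate adopts $P_*$ when seeded, so that $OPT\ge1$, or seeding has no effect. ∎

## 6 Conclusion

Disagreement among users destroys submodularity, but it need not destroy approximability. For independent users who each favor one side, the boundary is $q=1/2$, and the fair coin lies on the approximable side. For known priorities, there are exactly three regimes.

Theorem 1 locates the boundary but does not give optimal constants. At $q=1/2$, the optimal ratio lies between $\frac12(1-1/e)$ and $\frac12$. Our guarantee for $q>1/2$ tends to zero as $q$ decreases to $1/2$, and we do not know whether this is necessary. Uniformly random permutations of three or more cascades, as used in the experiments of [1], fall outside Definition 1 and remain open.

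# Supplementary material

## A Proofs

### A.1 Proof of Lemma 5

If $A$ meets $\mathrm{Early}(v)$, then $v$ is activated before any misinformation can arrive. Otherwise it is activated at time $d(v)$. If $d(v)=0$, it is safe exactly when it belongs to $A$ and is P-dominant, as claimed.

Let $d(v)\ge1$. No live in-neighbor is activated before time $d(v)-1$, so every parent is activated at exactly that time. Any other live in-neighbor $u$ has $d(u)\ge d(v)$. It makes a timely offer exactly when $\mathrm{dis}(A,u)=d(v)-1$, and that offer is positive. Such an offer exists exactly when $A$ meets $\mathrm{Tie}(v)$.

A P-dominant node is safe exactly when some timely offer is positive. An M-dominant node is safe exactly when all timely offers are positive. This gives the recursion, and monotonicity follows by induction. ∎

### A.2 Proof of Theorem 3

Fix $g$, a set $A$ and a node $t\in U$. It suffices to prove
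$$\alpha\Pr[Z_A(t)=1]\le\omega\Pr[A\cap R_t\ne\emptyset]\le\Pr[Z_A(t)=1].\tag{2}$$

**Lemma 7.** *Let $x_1,\dots,x_m$ be bits, and let $T$ be a uniformly random odd subset of $\{1,\dots,m\}$. If all bits agree, then $\bigoplus_{i\in T}x_i$ is their common value. Otherwise it is a fair bit.*

*Proof.* The first claim holds because $|T|$ is odd. If $x_i\ne x_j$, toggling the membership of both $i$ and $j$ is a bijection on odd subsets that changes the sum. ∎

On any fixed input, this random parity thus has the same distribution as a gate that is OR or AND with equal probability.

#### A.2.1 The case $q=1/2$

Let $W$ be the set of $v\in U$ for which $A$ meets $\mathrm{Early}(v)\cup\mathrm{Tie}(v)$. Then $A$ meets $R_t$ exactly when $W$ meets $D_t$.

Process $U$ in order of $d$. By Lemma 5, given the earlier values, $Z_A(v)$ equals 1 with a probability $\kappa_v$ that is a nondecreasing function of its parents' values. For $v\notin W$, this is the distribution in Lemma 7. For $v\in W$, we have $\kappa_v\ge1/2$.

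For any bits $\eta_v$, expanding the recursion
$$X(o)=0,\qquad X(v)=\eta_v\oplus\bigoplus_{u\in T_v}X(u)\tag{3}$$
along paths gives
$$X(t)=\bigoplus_{v\in D_t}\eta_v.\tag{4}$$
This identity holds in every outcome, even when the bits $\eta_v$ depend on the sets $T_v$.

**Upper bound on $Z_A$.** Generate a copy $X$ of $Z_A$ as follows. Outside $W$, take the parity over $T_v$. On $W$, draw the value with probability $\kappa_v$ using fresh randomness. This copy satisfies (3) for some bits $\eta_v$ that vanish outside $W$. By (4), $X(t)=1$ requires $D_t\cap W\ne\emptyset$. Hence
$$\Pr[Z_A(t)=1]\le\Pr[D_t\cap W\ne\emptyset].$$

**Lower bound on $Z_A$.** Now take $\eta_v=0$ outside $W$ and independent fair bits on $W$, independent also of the sets $T_v$. Define $X$ by (3). Given the earlier values, $X(v)$ equals 1 with probability $\kappa_v$ outside $W$, and with probability $1/2\le\kappa_v$ on $W$. Since each $\kappa_v$ is nondecreasing, the processes can be coupled node by node so that $X\le Z_A$. By (4),
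$$\Pr[Z_A(t)=1]\ge\Pr[X(t)=1]=\tfrac12\Pr[D_t\cap W\ne\emptyset].$$
These two bounds give (2). ∎

#### A.2.2 The case $q>1/2$

A *$q$-circuit* is a finite directed acyclic graph whose sources are inputs. Every other node is a gate, independently of type OR with probability $q$ and of type AND otherwise. There are no constants. An input *suffices for* $t$ if setting it to 1 and all other inputs to 0 makes $t$ equal to 1.

**Lemma 8.** *In a $q$-circuit with $q\ge1/2$, the expected number of inputs that suffice for any given node $t$ is at least 1.*

*Proof.* By monotonicity we may assume $q=1/2$. Replace each gate by the parity of an independent uniformly random odd subset of its parents. By Lemma 7, this preserves the distribution of the value at $t$ for each fixed input vector.

In every outcome, the new circuit is linear over $\mathbb F_2$ and maps the all-ones vector to 1. It therefore maps at least one unit vector to 1. Take expectations and sum over the unit vectors. ∎

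**Lemma 9.** *In a $q$-circuit with $q\ge1/2$, the probability $\theta(q)$ that some input suffices for $t$ is at least $2q-1$.*

*Proof.* The case $q=1$ is immediate. Let $N(v)$ be the set of inputs that suffice for $v$. It is a singleton at an input, the union of the parents' sets at an OR gate, and their intersection at an AND gate.

Explore the circuit in topological order. Reveal a gate's type only if some parent has a nonempty set. This determines every $N(v)$. Let $Q$ be the set of unrevealed gates, and let $B$ be the set of revealed gates with $N(v)=\emptyset$. Each gate in $B$ is an AND gate with a parent whose set is nonempty. Given the exploration, the types in $Q$ remain independent with their original distribution.

Suppose that $N(t)=\emptyset$, so that $t\in Q\cup B$. Every parent of a gate in $Q$ lies in $Q\cup B$. Keeping only the arcs into $Q$ therefore gives a $q$-circuit $H'$ on $Q\cup B$ with inputs $B$. By Lemma 8, the conditional expected number of $b\in B$ that suffice for $t$ in $H'$ is at least 1.

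Take such a $b$ and change its type to OR in the original circuit. Some original input $x$ now suffices for $b$. With only $x$ set to 1, the node $b$ has value 1. By monotonicity, every gate in $Q$ then has at least its value in $H'$ with only $b$ set to 1. So $x$ suffices for $t$. Thus $b$ is an AND gate that is pivotal for the increasing event $\{N(t)\ne\emptyset\}$.

Russo's formula [16] states that $\theta'(q)$ is the expected number of pivotal gates. Whether a gate is pivotal is independent of its own type. Hence, for $1/2\le q<1$,
$$(1-q)\,\theta'(q)=\mathrm E[\text{number of pivotal AND gates}]\ge1-\theta(q).$$
It follows that $(1-\theta(q))/(1-q)$ is nonincreasing on $[1/2,1)$. Its value at $1/2$ is at most 2, so $\theta(q)\ge2q-1$. ∎

We now prove (2). The right inequality holds because $Z_{\{s\}}\le Z_A$ for $s\in A$.

For the left inequality, condition on the whole vector $Z_A=z$, where $z(t)=1$. By Lemma 5, this event is an intersection of conditions that each involve the type of a single node. The types therefore remain independent. Moreover, the type of a node is unconstrained if all its parents have value 1 in $z$.

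Construct a circuit $H$ on $\{v:z(v)=1\}$ by applying the first rule that fits $v$.

1. If $A$ meets $\mathrm{Early}(v)$, make $v$ an input.
2. If all parents of $v$ have value 1, make $v$ a gate with those parents. It is OR if $v$ is P-dominant and AND otherwise.
3. In the remaining cases $v$ must be P-dominant. If $A$ meets $\mathrm{Tie}(v)$, make $v$ an input.
4. Otherwise some parent has value 1. Make $v$ a gate with just that parent.

The type of a gate with one parent is irrelevant, so $H$ behaves as a $q$-circuit under the conditional distribution.

For each input $x$ of $H$, rule 1 or rule 3 supplies a seed $s_x\in A$ with $Z_{\{s_x\}}(x)=1$. By Lemma 5 and induction, if $x$ suffices for $v$ in $H$, then $Z_{\{s_x\}}(v)=1$. Lemma 9 now gives
$$\Pr[A\cap R_t\ne\emptyset\mid Z_A=z]\ge2q-1 .$$
Averaging over $z$ proves (2). If users have probabilities $q_v\ge q$, the same argument applies, because the event in Lemma 9 is increasing in the set of OR gates. ∎

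### A.3 Proof of Lemma 6

If $d_S(t)<d_0(t)$, only $P_*$ can reach $t$ at its activation time. If $d_S(t)>d_0(t)$, induction on $d_0(t)$ shows that $t$ receives the same timely offers with and without the campaign.

Suppose that both distances equal $j<\infty$. We show by induction on $j$ that the pair at $t$ lies in $\Gamma$ and that its second entry is not low. For $j=0$, it is the entrywise maximum of $(\emptyset,P_*)$ and a pair $(C,C)$, so both claims hold.

For $j\ge1$, every live in-neighbor $u$ has $d_0(u)\ge j-1$ and $d_S(u)\ge j-1$.

- If $d_0(u)=j-1$, it offers $(\pi^0(u),\pi^S(u))$. This pair is in $\Gamma$, by induction or because its entries are equal.
- If $d_S(u)=j-1<d_0(u)$, it offers $(\emptyset,P_*)$.

No other offer is timely. The pair at $t$ is the entrywise maximum of these offers, so it lies in $\Gamma$. Some live in-neighbor has $d_S(u)=j-1$. The second entry of its offer is not low, and hence neither is the second entry at $t$.

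Finally, every pair in $\Gamma$ has equal entries, or has both entries in $K$, or has a low first entry and second entry $P_*$. The generators have these forms, and an entrywise maximum of two such pairs preserves them:

- If either pair is high, the result has equal entries.
- Otherwise, if either first entry is in $K$, both entries of the result are in $K$.
- Otherwise the first entry of the result is low, and its second entry is the same state or $P_*$.

Since the second entry at $t$ is not low, the three conclusions follow. ∎
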